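# An Optimal Approximation for Allocating Goods under a Common Submodular Utility Function with Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the allocation of indivisible goods to players who share a monotone submodular utility function, given by value queries, and who each have a utility target of their own. For every fixed $\epsilon>0$ we give a randomized polynomial time algorithm which, whenever some allocation meets all the targets, gives *every* player at least a fraction $1-1/e-\epsilon$ of his target. The number of players, the number of distinct targets and the ratios between the targets are unrestricted. By a theorem of Khot, Lipton, Markakis and Mehta, the factor $1-1/e$ cannot be improved unless $\mathbf{NP}=\mathbf{RP}$.

**Keywords** Submodular · Allocation of indivisible goods · Weighted max-min fairness · Approximation algorithms

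## 1 Introduction

Social welfare is only one measure of an allocation. An allocation of high welfare may leave some players with nothing, while in many applications each player has a requirement of his own, such as an entitlement or a contracted quality of service. A finer question is which *vectors* of utilities can be reached, approximately, in polynomial time.

We consider this question when all players have the same monotone submodular utility function $f$ on a set of $m$ goods. The function is accessed by value queries, and player $i$ has a target $d_i$, for $i=1,\dots,n$. We are promised that some allocation $(S_1,\dots,S_n)$ has $f(S_i)\ge d_i$ for all $i$. An algorithm has ratio $c$ if it finds an allocation with $f(S_i)\ge c\,d_i$ for all $i$.

This setting contains the hard instances of Khot, Lipton, Markakis and Mehta [13]. Their players share one coverage function. It is **NP**-hard to tell whether all of them can obtain full utility, or whether the average utility is at most a fraction $1-1/e+\epsilon$ of it. For the average, this bound is tight [20]. We ask whether the same fraction can be guaranteed to each player, for every feasible vector of targets.

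### 1.1 Previous Work

For social welfare, Vondrák [20] obtained the ratio $1-1/e$; see also [6]. A better ratio needs exponentially many value queries [16].

With equal targets, our problem is max-min allocation with identical utilities. The first constant ratio is due to Krause et al. [14]. The work of Ben Uziahu and Feige [3] on maximin shares gives $10/27$, and Boehmer [5] obtained $2/5$.

With unequal targets, there is an approximation scheme for additive $f$ [1]. For a constant number of submodular players, Chekuri, Vondrák and Zenklusen [8] achieve $1-1/e-\epsilon$. For many players we know of no earlier constant ratio. The algorithms for the general submodular Santa Claus problem apply, and they give $\Omega(m^{-\epsilon})$ [2] and $\Omega(1/\sqrt n)$ [9]. If the players may have unrelated functions, then beating $1/2$ is **NP**-hard even in the additive case [4].

### 1.2 Our Result

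For every fixed $\epsilon>0$ we achieve the ratio $1-1/e-\epsilon$ in randomized polynomial time, for a common utility function and arbitrary targets (Theorem 13). Thus the threshold of [13] holds coordinate by coordinate for every feasible utility vector. The degree of the polynomial depends on $\epsilon$ and is very large.

**Table 1** A common submodular function, many players and arbitrary targets

| Earlier algorithms | This paper | Hardness |
|---|---|---|
| $\Omega(m^{-\epsilon})$ [2], $\Omega(1/\sqrt n)$ [9] | $1-1/e-\epsilon$ | $1-1/e+\epsilon$ [13] |

There are two difficulties. No player may be left out, and there are too many distinct targets to guess anything about each of them. The main observation is that one spare good can replace the bundle of a player with a lower target. That bundle can then be split into two spares for still lower targets, and so on. As a result, a feasible allocation can be rearranged into three parts.

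- Above the first spare, all nontrivial bundles are pairs. They have an exchange property that permits dynamic programming.
- Next come boundedly many target values, for which we can afford to guess.
- Below these, spares multiply fast enough to pay for the losses of a linear programming relaxation.

The last two parts need a rounding procedure that serves every member of a large class of players. It serves most of them by mixing bundles of the fractional solution. A few players receive unmixed bundles and give up one good each, and these goods rescue the remaining players.

We use several known ideas. They are the differential inequality behind continuous greedy [6, 20], guessing large goods and sampling small ones [8], exponential prices [18], absorption [19], and rounding within the ellipsoid method [7].

Section 2 fixes the notation. Section 3 gives the rounding procedure, and Section 4 proves the main theorem.

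## 2 Model, Definitions and Notation

Let $M$ be the set of goods and write $f(j\mid S)=f(S\cup\{j\})-f(S)$. We assume that $f(\emptyset)=0$, and that $f(j\mid S)$ is nonnegative and nonincreasing in $S$. Values and targets are rationals of polynomial length, and targets are positive.

Put $\alpha=1-1/e$, and let $1/\epsilon\ge200$ be an integer. We will prove the ratio $\alpha-13\epsilon$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides constants that depend only on $\epsilon$.

A *level* is an integer power of $1+\epsilon$. The *working target* of player $i$ is the largest level that is at most $d_i/(1+2\epsilon)$. Let $\mathcal L$ be the set of levels from the smallest to the largest working target. For a level $t$, let $n_t$ be the number of working targets that are at least $t$, and let
$$f_t=\min\{f/t,1\},\qquad G_t=\{j: f(j)\ge\alpha t\}.$$
The sets $G_t\setminus G_{(1+\epsilon)t}$ are called *buckets*.

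**Definition 1** A *family* is a collection of disjoint sets of goods, each with an assigned level. A set $S$ of level $t$ is *proper* if $S\cap G_t=\emptyset$, and *adequate* if $f_t(S)\ge\alpha-10\epsilon$. Let $P_k$ be the number of sets of level at least $k$, and let $U_k$ be the number of goods of $G_k$ that the family uses. The *surplus* at level $k$ is $|G_k|+P_k-U_k-n_k$.

**Lemma 1** *A family of adequate sets with nonnegative surplus on $\mathcal L$ yields an allocation with $f(S_i)\ge(\alpha-13\epsilon)d_i$ for all $i$.*

*Proof* A player with working target $k$ can take a set of level at least $k$ or an unused good of $G_k$. There are at least $n_k$ such objects. Serve the players in decreasing order of their targets. □

Removing goods from a set does not decrease any surplus. Neither does deleting an improper set.

For $z\ge0$, let $R(z)$ contain each element $j$ independently with probability $1-e^{-z_j}$. We use the following standard facts.

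**Proposition 2** *Let $h$ be monotone and submodular with values in $[0,1]$, and let $F(z)=\mathbb E\,h(R(z))$. Let $Y$ contain each $j$ independently with probability $p_j$.*

1. *We have $\partial_jF(z)=\mathbb E\,h(j\mid R(z))$. The function $F$ is concave in nonnegative directions, so $z'\cdot\nabla F(z+z')\le F(z+z')-F(z)\le z'\cdot\nabla F(z)$ for $z'\ge0$.*
2. *We have $\sum_jp_j\,\mathbb E\,h(j\mid Y)\le1$.*
3. [8, 21] *If all marginals of $h$ are at most $\delta$, then $\Pr[h(Y)\le\mathbb Eh(Y)-\epsilon]\le e^{-\epsilon^2/2\delta}$.*
4. [10] *If elements are placed in bins independently, then indicators of increasing events of distinct bins are negatively associated. Their sum obeys the variance and Chernoff bounds for independent variables.*

Part 2 follows from $\sum_{j\in Y}h(j\mid Y-j)\le1$.

The algorithm estimates expectations by sampling, with inverse polynomial error and exponentially small failure probability. Every comparison below tolerates such errors, so we write the estimates as exact values.

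## 3 A Rounding Procedure

Put $\delta=\epsilon^3$, $K=4+1/\delta$ and $D=3(1+1/\epsilon)$. Add $Km$ worthless goods to $M$ for padding. For every good $j$ introduce a copy $j^\circ$, and for $T,Y\subseteq M$ define
$$g_t(T\cup Y^\circ)=\min_{Y'\subseteq M}\big\{f_t(T\cup Y')+\delta\,|Y\setminus Y'|\big\}.$$
The expression in braces is jointly submodular in $(T,Y,Y')$. Hence $g_t$ is submodular, and it can be evaluated by submodular minimization [12]. It is monotone, it is at most $f_t(T\cup Y)$, and every copy has marginal value at most $\delta$.

**Definition 2** A *template* of level $t$ is a $K$-tuple $A$ of distinct goods outside $G_t$, together with a *core*. The core consists of its first zero, one or two goods, and every core good has value more than $t/e$.

A *fractional family* $x$ gives each template a weight $x_A\ge0$ and a vector $y_A\in[0,1]^{M\setminus G_t}$. It may also contain *seeds*. A seed of level $t$ is a set $A\subseteq M\setminus G_t$ of weight $x_A=1$ with such a vector $y_A$, where $y_{Aj}=0$ whenever $f_t(j\mid A)>\delta'$. Here $\delta'>0$ is a parameter. The *load* $\sum_Ax_A(\mathbf 1[j\in A]+y_{Aj})$ of every good $j$ must be at most 1.

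Let $P_k(x)$ be the total weight at levels at least $k$, and let $U_k(x)$ be the total load on $G_k$. These define the surplus of $x$.

The following *value inequalities* express that the bundles are valuable:
$$g_t(S)+\sum_{a\in A}g_t(a\mid S)+\sum_jy_{Aj}\,g_t(j^\circ\mid S)\ge1,\tag{1}$$
$$f_t((A-a)\cup S)+\sum_jy_{Aj}\,f_t(j\mid S)\ge\alpha,\tag{2}$$
$$f_t(A\cup S)+\sum_jy_{Aj}\,f_t(j\mid A\cup S)\ge1.\tag{3}$$
Inequality (1) is for templates and all $S\subseteq M\cup M^\circ$. Inequality (2) is for templates, non-core goods $a\in A$ and all $S\subseteq M$. Inequality (3) is for seeds with $f_t(A)<\alpha$ and all $S\subseteq M$. Multiplied by $x_A$, they are linear in the variables $x_A$ and $x_Ay_A$.

We cannot check all these inequalities, so the procedure may stop and report one that is violated. Before it uses (1) or (3) for a random $S$, it tests polynomially many samples. We may therefore assume that the inequality fails with probability at most $\epsilon$.

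For a template $A$, let $r_A=\mathbf 1_{A\setminus\mathrm{core}(A)}+y_A$. Let $r^t(x)=\sum x_Ar_A$, summed over the templates of level $t$.

**Definition 3** A fractional family is *$\Gamma$-ready* if its templates of positive weight are partitioned into *classes*, at most $D$ per level, with the following properties. The templates of a class have the same level $t$ and the same core size. Their total weight $N$ is an integer. Finally, we are given a vector $0\le z\le(\Gamma/N)\,r^t(x)$ such that $h(S)=\mathbb E f_t(S\cup R(z))$ is at least $1-8\epsilon$ on every core of the class.

Fix a $\Gamma$-ready family, where $\Gamma$ is a constant that is large in terms of $\epsilon$. Our goal is to produce $N$ adequate sets for each class and one for each seed. Put
$$\Lambda=\Gamma^2,\qquad\sigma=\Gamma^{-4},\qquad\rho=\rho_0\Gamma^{-5},\qquad\gamma=\Gamma^{-6},$$
where $\rho_0>0$ is small in terms of $\epsilon$.

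For a class of weight $N$, *with high probability* means with failure probability at most $\Gamma^{O(1)}N^{-1/8}$. We may assume that $N$ exceeds any required fixed power of $\Gamma$, since otherwise such a bound is vacuous. Let $\mu(A)=x_A/N$, and let $\mu_s$ be the distribution of the $s$th good of $A\sim\mu$.

We first mix the templates of a class. Let $\mathcal T$ be a nonempty set of them, let $\mu_{\mathcal T}$ be $\mu$ conditioned on $\mathcal T$, and let $\bar y$ be the mean of $y_A$ under $\mu_{\mathcal T}$. Draw $K$ templates independently from $\mu_{\mathcal T}$, and form a tuple $T$ by taking the $s$th good of the $s$th template.

**Lemma 3** *With probability at least $\epsilon$, the tuple $T$ satisfies*
$$\mathbb E\,g_t(T\cup R(\bar y)^\circ)\ge\alpha-2\epsilon.\tag{4}$$
*Also, every seed satisfies $\mathbb Ef_t(A\cup R(y_A))\ge\alpha-\epsilon$.*

*Proof* Let $p$ be the mean of $(\mathbf 1_A,y_A)$ under $\mu_{\mathcal T}$, viewed as a vector on $M\cup M^\circ$. Let $\varphi(u)=\mathbb Eg_t(R(up))$. Apply (1) with $u$ uniform in $[0,1]$, $A\sim\mu_{\mathcal T}$ and $S=R(up)$. This gives $\varphi'(u)\ge1-\varphi(u)-v(u)$, where $v\ge0$ and $\int_0^1v\le\epsilon$. Hence $\varphi(1)\ge\alpha-\epsilon$. The same argument with (3) proves the statement about seeds.

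The set $R(p)\cap M$ is obtained by making a Poisson(1) number of independent draws for each of the $K$ positions. By submodularity, the expected value is concave in each of these numbers. So making exactly one draw per position does not decrease it. The left side of (4) therefore has mean at least $\alpha-\epsilon$, and it never exceeds 1. □

The *column* of $\mathcal T$ is the pair $(\nu,\bar y)$, where $\nu$ is the law of $T$ conditioned on (4). Its marginals are denoted by $\nu_s$. Conditioning distorts the marginals, but a few columns together restore them.

**Lemma 4** *We can find $q=\Gamma^{O(1)}$ columns, each with $\nu\le\Delta\,\mu_1\times\dots\times\mu_K$ for some $\Delta=\Gamma^{O(1)}$, such that the average of $\nu_s$ over the columns is at most $(1+\gamma)\mu_s$ for every $s$, and the average of $\bar y$ is at most $(1+\gamma)\mathbb E_\mu y_A$.*

*Proof* Let $\eta=\gamma/6$ and $\lambda=\ln(2K+2)/\eta$. A column uses a template $A$ in position $s\ge1$ with the conditional probability that $T_s$ is taken from $A$. It uses $A$ in position 0 with probability $\mu_{\mathcal T}(A)$. Let $\ell_s(A)$ be the total use by the columns chosen so far, divided by $q\mu(A)$. Call $e^{\lambda\ell_s(A)}$ the price of $A$ in position $s$, and let $\Phi=\sum_{s=0}^K\mathbb E_\mu e^{\lambda\ell_s(A)}$.

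The templates whose $K+1$ prices sum to at most $(1+\eta)\Phi$ have measure at least $\eta/2$. Group them by their prices, rounded up to multiples of $\eta\Phi/(K+1)$. Some group $\mathcal T$ has measure at least $\beta=\eta^{O(1)}$, and we choose its column next. This gives $\Delta=1/(\epsilon\beta^K)$.

With $q=\lceil\lambda/(\epsilon\beta\eta)\rceil$, each $\lambda\ell_s(A)$ grows by at most $\eta$. Any choice of one template of $\mathcal T$ per position costs at most $(1+2\eta)\Phi$. So $\Phi$ grows by at most $(1+\eta)(1+2\eta)\lambda\Phi/q$, and it stays below $(K+1)e^{(1+4\eta)\lambda}$ during all $q$ steps. The number $\ell_s(A)$ grows only while its price is at most $2\Phi$. Its final value is therefore at most $1+6\eta$. □

**Lemma 5** *Let $(\nu,\bar y)$ be one of these columns. Given $K$ independent lists, the $s$th consisting of $L$ independent samples from $\nu_s$, we can assemble tuples in the support of $\nu$, using each list entry at most once. The expected number of tuples is at least $L-K\sqrt{\Delta L}$.*

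*Proof* We generate $L$ independent tuples from $\nu$, one coordinate at a time. In stage $s$, repeatedly choose a uniformly random tuple that lacks its $s$th coordinate. Draw that coordinate from $\nu(\cdot\mid\tau)$, where $\tau$ is the prefix of the tuple. Couple this whole step with the next entry of list $s$, so that the drawn good equals that entry with the largest possible probability. In the end keep the tuples in which all coordinates agreed.

When $k$ tuples remain in a stage, their prefixes are independent samples. The probability of disagreement is the expected total variation distance between $\nu_s$ and the average of their $k$ conditional laws. By the Cauchy–Schwarz inequality, this is at most
$$\frac12\sum_j\sqrt{\frac{\mathbb E_\tau\,\nu(j\mid\tau)^2}{k}}\le\frac1{2\sqrt k}\Big(\sum_{\tau,j}\frac{\nu(\tau,j)\,\nu(j\mid\tau)}{\mu_s(j)}\Big)^{1/2}\le\frac12\sqrt{\frac\Delta k}.$$
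Now sum over $k$ and $s$. □

Players who are missed by the mixing will receive core goods from *pools*, one pool for each core position. For core size one, the pool $X_1$ is the set of core goods of the class. For core size two, write $(a_A,b_A)$ for the core of $A$, and write $u\sim v$ if $h(\{u,v\})\ge\alpha$.

**Lemma 6** *For a class of core size two, we can find a set $\mathcal A$ of templates with $\mu(\mathcal A)\ge\epsilon/10$, and sets $X_1,X_2$ of core goods, such that for $A'\sim\mu_{\mathcal A}$:*

1. *$\Pr[a_A\sim b_{A'}]\ge9/10$ for every $A\in\mathcal A$.*
2. *$\Pr[v\sim b_{A'}]\ge1/2$ for every $v\in X_1$, and $\Pr[v\sim a_{A'}]\ge1/2$ for every $v\in X_2$.*
3. *Every core of the class has one good in $X_1$ and the other in $X_2$.*

*Proof* Monotonicity and submodularity give
$$h(\{a,v\})+h(\{v,b\})\ge h(\{a,b\})+h(v).\tag{5}$$
Since $1-8\epsilon+1/e>2\alpha$, every core good is adjacent to at least one good of every core.

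Choose a set $\mathcal A_0$ of measure at least $\epsilon$ on which $h(a_A)$ varies by at most $\epsilon$. On it, draw an arc $A\to A'$ if $a_A\not\sim b_{A'}$. Suppose that $A''\to A$, $A''\to A'$ and $A\to A'$. Applying (5) twice along the path $a_A,b_{A'},a_{A''},b_A$ gives
$$3\alpha>h(\{a_A,b_A\})+h(b_{A'})+h(a_{A''})\ge2-17\epsilon,$$
which is false. So no out-neighborhood contains an arc. If some out-neighborhood has at least a tenth of the measure of $\mathcal A_0$, let it be $\mathcal A$. Otherwise let $\mathcal A=\mathcal A_0$. Part 1 holds in both cases.

Let $X_1$ and $X_2$ consist of all core goods that satisfy the respective conditions in part 2. By the first paragraph, every core good lies in one of them, and every core meets both. Part 3 follows. □

We reorder each core so that its $s$th good lies in $X_s$, keeping the names $a_A,b_A$ as they were. Lemma 4 is applied after this reordering.

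**The random experiment.** Let $b_j$ be the total weight of the templates that contain $j$. Let $v_j^t=\sum x_Ay_{Aj}$, summed over the templates of level $t$, and let $v_j=\sum_tv_j^t$.

*Step 1: donors and marks.* Draw templates from a Poisson process with intensities $\sigma x_A$, and call them *donors*. Each donor donates a uniformly random one of its non-core goods. Independently, for every $t$ and $j$, put a Poisson$(\sigma\Lambda v_j^t)$ number of *marks* of level $t$ on $j$.

A good is *hit* if it is marked or lies in a donor. The rate of hits on $j$ is $\xi_j=\sigma b_j+\sigma\Lambda v_j\le2\sigma\Lambda$.

*Step 2: stocks.* A good with exactly one mark joins the *top-up stock* or the *rescue stock* of the mark's level, with equal probability. An unmarked good that is donated exactly once joins the rescue stock of its donor's level.

A class of weight $N$ has $\lceil2\sigma N\rceil$ top-up parts and $\lceil\rho N\rceil$ rescue parts. Each stocked good chooses a uniformly random class of its level, and then a uniformly random part of the appropriate kind. The destinations of different goods are independent.

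*Step 3: labels.* For each class let $L=\lfloor N^{1/4}\rfloor$. Give each of its columns $(\nu,\bar y)$ exactly $\lfloor(1-\sigma-2\gamma)N/(qL)\rfloor$ *batches*. A batch has $K$ *lists* and $\lceil(1+2\epsilon)L\rceil$ *packages*. Independently of everything else, each good $j$ receives at most one label:

- list $s$ of a given batch, with probability $e^{\xi_j}L\nu_s(j)$;
- a given package of a batch, with probability $(1-4\epsilon)\bar y_j$;
- a given seed $A$, with probability $(1-\epsilon)y_{Aj}$.

Hit goods are then removed from the lists, packages and seed samples.

Step 3 is well defined. By Lemma 4, the list labels of $j$ have total probability at most $e^{\xi_j}(1-\sigma-\gamma)b_j\le b_j+2\sigma\Lambda v_j$. The other labels have total probability at most $1-\epsilon$ times the rest of the load of $j$, and $2\sigma\Lambda\le\epsilon$.

**Lemma 7** *For each class, with high probability, we either find a violated value inequality or obtain all of the following.*

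1. *There are $(1-\sigma-O(\gamma))N$ sets of $f_t$-value at least $\alpha-8\epsilon$. Each consists of a package and one good from every list of a batch.*
2. *There are $\sigma N\pm\gamma N$ donors. All but $O(\gamma N)$ of them meet no mark and no other donor, and reach $f_t$-value $\alpha-\epsilon$ with their undonated goods and a top-up part of their own.*
3. *At least $\rho N/2$ rescue parts $Z$ satisfy $f_t(S\cup Z)\ge h(S)-\epsilon$ for all $S$.*

*Moreover, each seed reaches $f_t$-value $\alpha-4\epsilon$ with its sample, except with probability $O(\delta')$. All these sets are disjoint.*

*Proof* Disjointness is immediate from the construction. Let $\xi_{jj'}$ be the rate of donors that contain both $j$ and $j'$. It bounds the covariance of the two hit indicators, and $\sum_{j'}\xi_{jj'}\le K\sigma\le1$. So, for fixed weights in $[0,d]$ with sum $W$,
$$\text{the weight of the hit goods has mean at most }2\sigma\Lambda W\text{ and variance at most }2dW.\tag{6}$$

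*Part 1.* Fix a batch. Since $\mu_s(j)\le1/N$, each good gets one of its list labels with probability $O(qL/N)$. In expectation $O(L)$ goods do so. The expected rate of donors containing two of these goods is thus $O(qL^2/N)$. Up to this error in total variation, we may let them be hit independently.

Then $j$ survives in list $s$ with probability exactly $L\nu_s(j)$. Replacing these indicators by independent Poisson variables costs another $O(qL^2/N)$. The lists, in random order, are now independent, and list $s$ consists of a Poisson$(L)$ number of samples from $\nu_s$.

Apply Lemma 5 to the first $\lceil(1-\gamma)L\rceil$ entries of each list. Including the chance that a list is too short, the expected fraction of these tuples that we fail to form is
$$\Gamma^{O(1)}\big(L^{-1/2}+L^2/N\big)=\Gamma^{O(1)}N^{-1/8}.$$

Next fix a tuple $T$ in the support of $\nu$, and condition on its goods having the list labels. This does not change the law of $g_t(T\cup Y^\circ)$ for a package $Y$, because that value does not depend on $Y\cap T$. Before hits are removed, its mean is at least $(1-4\epsilon)(\alpha-2\epsilon)$.

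By Proposition 2(3), the value is below $\alpha-7\epsilon$ with probability at most $e^{-1/(2\epsilon)}\le\epsilon/4$. By Proposition 2(4), more than $\epsilon L$ packages fail in this way with probability $e^{-\Omega(L)}$. The expected number of labeled tuples is $O(L^K)$, so a union bound covers all of them.

To account for hits, order each package and weight each good by its $g_t$-marginal over the preceding copies. The weights of a package sum to at most 1. For every $T$, the loss from removing goods is at most their weight. By (6), the total hit weight in the batch exceeds $\epsilon^2L$ with probability $O(1/L)$. Otherwise at most $\epsilon L$ packages lose more than $\epsilon$.

Every tuple then has at least $L$ suitable packages, and we assign packages greedily. Markov's inequality, applied to the total loss over all batches, proves part 1.

*Part 2.* The number of donors is Poisson$(\sigma N)$. The expected number of them that meet a mark or another donor is at most $\sigma N\cdot2K\sigma\Lambda=O(\gamma N)$.

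We bound the variance of this number by the Poincaré inequality for Poisson processes [15]. It says that the variance is at most the expected integral of the squared effect of adding one point. Here one point changes the number by at most $K+1$, and only if it is a donor of the class or meets one. So the variance is $O(N)$.

The top-up parts are independent of the donors. Each part $Y$ contains $j$ with probability $\Omega(\Lambda)\,\mathbb E_\mu y_{Aj}$. By Proposition 2(2), for $A\sim\mu$ we have $\sum_jy_{Aj}f_t(j\mid Y)>\epsilon$ with probability $O(1/\Lambda)$. The number of donors for which this happens has mean $O(\gamma N)$. Conditioning on the donors and using Proposition 2(4) shows that its variance is $O(N)$.

Every other donor reaches $\alpha-\epsilon$, unless (2) is violated at $S=Y$. Chebyshev's inequality proves part 2.

*Part 3.* A rescue part $Z$ contains $j$ with probability $\Omega(\sigma r^t_j(x)/(\rho N))$. This is at least $4z_j/\epsilon$ if $\rho_0$ is small. By Proposition 2(2), we have $\sum_jz_jf_t(j\mid Z)\le\epsilon$ with probability at least $3/4$. In that case $h(S)\le\mathbb Ef_t(S\cup Z\cup R(z))\le f_t(S\cup Z)+\epsilon$ for all $S$. Now use Proposition 2(4).

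*Seeds.* By Lemma 3, the mean value of a seed with its sample, before hits, is at least $\alpha-2\epsilon$. Apply Proposition 2(3) and (6), with marginals at most $\delta'$. □

It remains to serve the last $O(\gamma N)$ players of each class.

**Theorem 8** *There are constants $a$ and $\Gamma_0$, depending only on $\epsilon$, such that the following holds for every fixed $\Gamma\ge\Gamma_0$. Let $x$ be $\Gamma$-ready, with class weights $N_c$ and with $n_0$ seeds. With probability at least*
$$\frac9{10}-\Gamma^a\Big(\sum_cN_c^{-1/8}+n_0\sqrt{\delta'}\Big),$$
*a polynomial time algorithm finds either a value inequality violated by $x$, or a family of adequate proper sets with $P_k=P_k(x)$ and $U_k\le\lceil U_k(x)\rceil$ for all $k$.*

*Proof* Run the experiment, and call the goods in the sets of Lemma 7 *held*. Set aside the goods that belong to the seeds themselves. Divide the rest of each bucket into *cells* according to membership in the pools. A pool of level $t$ contains only values between $t/e$ and $\alpha t$, so each bucket has $O(1)$ cells.

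*Trimming.* A held good has a *role*: either a particular core position of a particular class, or "other". The load of a cell splits among the roles in the same way. Each cell has $O(1)$ roles.

Fix a cell and a role, with load $\ell$. The number of goods held in this role is at most the number of corresponding *claims*. These are the unhit list entries, the occurrences in donors, the package and seed labels, and the marks. By Lemma 4, and since $\sigma\Lambda\le\epsilon-\gamma$, the number of claims has mean at most $(1-\gamma)\ell$.

Each of the four counts has variance $O(\ell)$. For list entries this follows from the covariance bound behind (6). The occurrences in donors form a Poisson sum with jumps at most $K$. The last two counts are sums of independent variables. Using $(X-u)_+\le X^2/(4u)$, the expected excess of the claims over $(1-\gamma/2)\ell$ is $O(1/\gamma)$.

Discard held goods until at most $(1-\gamma/2)\ell$ remain, in every cell and role. In expectation this discards $O(1/\gamma)$ goods per bucket. Summing a geometric series, the discarded goods outside $G_t$ have expected total value $O(t/\gamma)$.

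Cancel every non-seed set of level $t$ that has lost goods of total value more than $\epsilon t$, and release its goods. This includes every set that lost a core good. With high probability a class loses at most $\gamma N$ sets.

A seed loses at most $\min\{\delta',f(j)/t\}$ for each discarded good $j$. This is $O(\sqrt{\delta'}/\gamma)$ in expectation, so the seed stays adequate except with probability $O(\sqrt{\delta'}/\gamma)$.

*Finding the missing cores.* Suppose that a class has $N'$ surviving sets from parts 1 and 2 of Lemma 7. Drop any in excess of $N$. Then $0\le N-N'=O(\gamma N)$, and we need $N-N'$ free goods from each pool of the class.

There is a fractional way to supply them. For each core position, take from each cell the load of that role minus the number of goods held in that role. These amounts are nonnegative, are supported on the pool, and sum to $N-N'$. Together with the held goods, they do not exceed the load of any cell. So the total use of each cell is at most its size, and the total use of each $G_k$ is at most $\lceil U_k(x)\rceil$.

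These capacities are integers on a laminar family. By integrality of network flows, we can supply whole goods within the same capacities.

*Completing the sets.* For core size zero, a missing player takes a rescue part from part 3 of Lemma 7. For core size one, he takes his pool good and such a part.

For core size two, let $J=\sigma N\mu(\mathcal A)$ and consider the donors drawn from $\mathcal A$. By Lemma 6 and the Chernoff bound, with high probability each such donor $A$ has $a_A\not\sim b_{A'}$ for at most $0.2J$ such donors $A'$.

Call $v\in X_1$ *typical* if $v\sim b_{A'}$ for at least $0.4J$ of these donors. Define typical goods of $X_2$ in the same way, using $a_{A'}$. A good is atypical with probability $e^{-\Omega(\sigma N)}$. So with high probability every cell $Q$ of the pools has fewer than $|Q|/N^2$ atypical goods.

Let the classes pick their goods from $Q$ in increasing order of weight. If $|Q|\le N^2$, all goods are typical for the current class. Otherwise trimming has left at least $\gamma|Q|/2$ goods free, and this class and the earlier ones need only $O(N)$ of them. In both cases the class can pick typical goods.

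Now let a missing player have typical goods $v\in X_1$ and $v'\in X_2$. Only $O(\gamma N)<0.1J$ donors have failed, been cancelled, or been used for earlier missing players. Hence there are two other donors $A,A'$ with
$$v\sim b_A,\qquad v'\sim a_{A'},\qquad a_A\sim b_{A'}.$$
Replace their two sets by these three pairs, each with a rescue part. This serves one more player. There are enough rescue parts, because $\gamma/\rho\to0$ as $\Gamma$ grows.

All resulting sets are proper and have $f_t$-value at least $\alpha-9\epsilon$. A union bound over the classes and seeds finishes the proof. □

## 4 A Ratio of $1-1/e$

We first show how classes arise. Write $F_t(z)=\mathbb Ef_t(R(z))$.

**Lemma 9** *Consider the templates of one level $t$ and one core size in a fractional family. In polynomial time we can find a violated value inequality, or partition them into at most $1+1/\epsilon$ groups, of weights $N_1\ge N_2\ge\cdots$, with vectors $z_l$ such that:*

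1. *$\mathbb Ef_t(\mathrm{core}(A)\cup R(z_l))\ge1-3\epsilon$ for every $A$ in group $l$.*
2. *$z_l\le\frac2{\epsilon N_l}\sum x_Ar_A$, where the sum is over groups $1,\dots,l$.*

*Proof* Let $z_0=0$. In round $l$, let $\mathcal T$ consist of all ungrouped templates, and let $N$ be their weight. Keeping $N$ fixed, put
$$z=z_{l-1}+\frac2{\epsilon N}\sum_{A\in\mathcal T}x_Ar_A.$$
While some $A\in\mathcal T$ has $r_A\cdot\nabla F_t(z)>\epsilon$, remove it from $\mathcal T$ and update $z$. By Proposition 2(1), this lowers $F_t(z)$ by more than $2x_A/N$. So at most half of the weight is removed. Let $z_l$ be the final vector.

For $A\in\mathcal T$, inequality (1) with $S=\mathrm{core}(A)\cup R(z_l)$ gives $\mathbb Ef_t(S)\ge1-2\epsilon$. Let group $l$ consist of all ungrouped templates that satisfy part 1. It contains $\mathcal T$, which proves part 2 and the order of the weights.

For $l\ge2$, a member of $\mathcal T$ had value below $1-3\epsilon$ with $z_{l-1}$. By submodularity, $F_t(z_l)\ge F_t(z_{l-1})+\epsilon$. This bounds the number of rounds. □

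The groups may have small or nonintegral weights, so we will have to throw weight away. The next definition ensures that doing so helps at all much lower levels. Fix $\omega=(1+\epsilon)^w\ge6/\epsilon$, with $w$ the smallest such integer.

**Definition 4** Let a threshold $\theta_2$ be given. The *reduced surplus* at level $k$ is the surplus minus twice the total weight of the sets or templates $A$ that have level in $[\omega k,\theta_2]$ and satisfy $|A\cap G_k|\le1$.

One unit of weight at a level $t\le\theta_2$ contributes at most $-1$ to the reduced surplus at $k$ if $t\ge\omega k$. It contributes at most 1 if $k\le t<\omega k$. A proper set or a template contributes nothing if $t<k$.

**Lemma 10** *Suppose that the targets are feasible, and let $C\ge2$ be an integer. There are thresholds $\theta_1\ge\theta_2\ge0$ and a family $\mathcal B$ of proper sets, with levels in $\mathcal L$ and nonnegative surplus on $\mathcal L$, with the following properties. Every set has value at least its level, except for at most two sets of $O(1)$ goods at levels in $(\theta_2,\theta_1]$, which have value at least $\alpha$ times their level. Moreover:*

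1. *The sets of level above $\theta_1$ are pairs, and they fall into clusters. The levels in a cluster are within a factor less than 2. If $t$ is a level of a cluster, then $\theta_1$ and the levels of all lower clusters are less than $\alpha t$.*
2. *Let $\{a,b\}$ be such a pair, of level $t$, with $f(a)\ge f(b)$. If $a'$ lies in a set of level less than $\alpha t$ and $f(a')\ge f(b)/(1+\epsilon)$, then $f(\{a,a'\})\ge\alpha t$.*
3. *Only $O(C)$ levels in $(\theta_2,\theta_1]$ have sets, and only $O(\log C)$ of them have more than $2C$ sets. Also $\theta_2\le\theta_1/4$.*
4. *The reduced surplus is at least $C$ at every level $k\le\theta_2$ of $\mathcal L$.*

*Proof* Start with a feasible allocation, using the working targets as levels. Its surplus is nonnegative, and a set of level $t$ has value at least $(1+2\epsilon)t$. Here and after each later operation, we delete improper sets.

If a set of level $t$ contains two goods of joint value at least $t$, keep only these two and call the set a pair. Call the resulting family $\mathcal B_0$. The larger good of a pair has value at least $t/2$. The smaller has value more than $(1-\alpha)t$, so it lies in $G_{t/2}$.

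*The first spare.* We describe three kinds of *improvement at level $t$*. None decreases any surplus, and each adds at least 1 to the surplus at all levels up to $\epsilon t/4$.

(a) Suppose that a set of level $t$ is not a pair. Order it greedily, and cut it off once its value reaches $(1+2\epsilon)t$.

If the marginals that are at most $\epsilon t$ sum to at least $\epsilon t$, split off a suffix of total marginal value between $\epsilon t$ and $2\epsilon t$. What remains has value at least $t$. Otherwise the goods with larger marginals, of which there are $O(1)$, have joint value at least $t$. There are at least three of them. Keep only these goods and split off the last one, leaving value at least $2t/3$.

In both cases the piece split off has value at least $\epsilon t$. Give it the largest level that is at most $\epsilon t/2$.

(b) Suppose that pairs $B_1,B_2,B_3$ have levels $t\ge t_2>t_3$, where $t_2\ge\alpha t$ and $\alpha t_2\le t_3\le t/(2\alpha)$. We allow $B_2=B_1$. Raise $B_2$ to level $t$, raise $B_3$ to level $t_2$, and delete $B_1$. In effect one set of level $t_3$ is lost. One good of $G_{t_3}$ and another of $G_{t/2}$ are freed.

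(c) Suppose that $\{a,b\}$ is a pair of level $t$ with $f(a)\ge f(b)$, that $\{a',b'\}$ is a pair of level $t'\in(t/2,\alpha t)$, and that $f(\{b,a'\})\ge\alpha t$. Replace the two pairs by $\{b,a'\}$, at level $t$. One set of level $t'$ is lost, while $a\in G_{t'}$ and $b'\in G_{t/4}$ are freed.

Let $\theta^*$ be the highest level at which $\mathcal B_0$ has an improvement, or 0 if there is none. All sets above $\theta^*$ are pairs.

*The clusters.* Divide the occupied levels of $\mathcal B_0$ into maximal decreasing runs in which each level is at least $\alpha$ times the preceding one. The clusters are the runs whose top level $t$ exceeds $4\theta^*$.

Such a run stays above $t/(2\alpha)$. Otherwise let $t_3$ be its first level that is at most $t/(2\alpha)$, and let $t_2$ be the preceding level. Then $t_2>t/(2\alpha)\ge\alpha t$ and $t_3>t/2>\theta^*$. So (b) applies at level $t$, a contradiction.

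In particular, all levels of clusters exceed $3\theta^*$. Let $\theta_1$ be the highest remaining occupied level, or 0 if there is none. Then $\theta^*\le\theta_1\le4\theta^*$. All later operations involve only sets of level at most $\theta_1$, so part 1 holds.

In part 2, the good $a'$ lies in a set of $\mathcal B_0$ of some level $t'<\alpha t$. Since $\alpha t'>f(a')\ge0.36t$, we have $t'>t/2>\theta^*$, so that set is a pair. As (c) does not apply, $f(\{b,a'\})<\alpha t$. Therefore
$$f(\{a,a'\})\ge f(\{a,b\})+f(a')-f(\{b,a'\})>(1.36-\alpha)t>\alpha t.$$

*Multiplying the spare.* If $\theta^*=0$, take $\theta_2=0$ and we are done. Otherwise perform an improvement at $\theta^*$, and put $s=1$ and $\theta=\epsilon\theta^*/4$. We maintain surplus at least $s$ at all levels up to $\theta$.

A proper set of level $t$ and value at least $t$ splits into two parts of value at least $t/3$. Indeed, take one good of value at least $t/3$ if there is one, and otherwise a minimal subset of value at least $t/3$.

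While $s<C$, do the following. If fewer than $s$ sets have level at most $\theta$, put $\theta=0$ and stop. Otherwise split the $s$ highest of them. Give the two parts of a set of level $t$ the largest level that is at most $t/4$. No surplus becomes negative. If $t_0$ is the lowest level that was split, the surplus is now at least $2s$ at all levels up to $t_0/5$. Put $\theta=t_0/5$ and double $s$.

Between the old and the new value of $\theta$ there remain at most $2s$ new parts, together with sets on $O(1)$ levels. Let $\theta_2$ be the final value of $\theta$. Part 3 follows, and the surplus is at least $C$ at all levels up to $\theta_2$.

*The reduced surplus.* Let $B$ have level $t\le\theta_2$. If it has two goods in $G_{t/\omega}$, Definition 4 never penalizes it. Otherwise it is not one of the pairs, so $f(B)\ge(1+\epsilon)t$. Its goods outside $G_{t/\omega}$ have joint value at least $(1-\alpha)t$. From these, remove two disjoint pieces with values in $[2t/\omega,3t/\omega]$. The rest of $B$ still has value at least $t$. Give the pieces the level $t/\omega$ and treat them recursively.

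We claim that $B$ and its descendants contribute at least as much to each reduced surplus as $B$ originally contributed to the surplus. Above $t/\omega$ nothing changes. At $k\le t/\omega$, induction shows that they contribute at least $3-2-|B\cap G_k|$, as required. This proves part 4.

Finally, delete the sets whose levels are below $\mathcal L$. They are proper, so this has no effect on $\mathcal L$. □

Fix this family $\mathcal B$, for a constant $C$ to be chosen below. Let $\theta$ be $\theta_1$ or the top level of a cluster. Let $\mathcal B_\theta$ consist of the sets of level at most $\theta$, and let $p_\theta$ be the number of pairs above $\theta$.

**Definition 5** A *substitute* for $\mathcal B_\theta$ is a family of adequate proper sets, of levels at most $\theta$, such that:

- at every level $k\ge\theta/2$, it has $P_k\ge P_k(\mathcal B_\theta)$ and $U_k\le U_k(\mathcal B_\theta)$;
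- at every level $k<\theta/2$ of $\mathcal L$, its surplus is at least $p_\theta$.

Each pair above $\theta$ contributes exactly $-1$ to the surplus below $\theta/2$. Hence $\mathcal B_\theta$ is a substitute for itself.

**Lemma 11** *For a sufficiently large constant $C$, a randomized polynomial time algorithm outputs a list of families that contains a substitute for $\mathcal B_{\theta_1}$, except with exponentially small probability.*

*Proof* We first turn $\mathcal B_{\theta_1}$ into a fractional family $x^*$. The two exceptional sets become seeds with $y=0$.

For any other set $B$, of level $t$, let the core consist of the goods $j$ with $f_t(B-j)<\alpha$. Each has marginal value more than $1/e$, and these marginals sum to at most 1. So the core has at most two goods.

Start with the core and the two most valuable goods of $B$. Add goods of $B$ with $f_t$-marginal above $\delta$ while there are any, and pad with worthless goods to obtain a template $A$. Give it weight 1, and let $y_A=\mathbf 1_{B\setminus A}$. All goods of $B\setminus A$ have marginal at most $\delta$, so $g_t(A\cup(B\setminus A)^\circ)=1$. This implies (1). Inequality (2) follows from the choice of the core.

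Apply Lemma 9 at each level in $(\theta_2,\theta_1]$. Call a group *exact* if its weight exceeds $2C$. There are $O(\log C)$ exact groups. Represent the sets of the other groups at these levels by seeds instead, choosing goods while their marginals exceed $\delta'$. These seeds satisfy (3), and there are $n_0=O(C^2)$ seeds in all.

For an exact group $c$ of level $t$ and weight $N_c$, define the linear map
$$z_c(x)=\frac2{\epsilon N_c}\,r^t(x).$$
The weights in Lemma 9 are nonincreasing, so every group that precedes an exact one is exact. Hence every template $A$ of group $c$ in $x^*$ has
$$\mathbb Ef_t\big(\mathrm{core}(A)\cup R(z_c(x^*))\big)\ge1-3\epsilon.\tag{7}$$

*The linear program.* We guess the following data, for which there are polynomially many choices:

- the thresholds and the number $p=p_{\theta_1}$;
- the levels, core sizes and weights of the exact groups;
- the sets and levels of the seeds;
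- the numbers $U_k(\mathcal B_{\theta_1})$ for $\theta_1/2\le k\le\theta_1$.

We analyze the correct guess, and impose a polynomial time limit on every run. The program has a separate copy of all suitable templates for each exact group, all templates at the levels of $\mathcal L$ up to $\theta_2$, and the vectors of the seeds. Its *explicit constraints* are:

- $x$ is a fractional family, and the exact groups have the guessed weights;
- $U_k(x)$ is at most the guessed number for $\theta_1/2\le k\le\theta_1$;
- on $\mathcal L$, the surplus is at least $p$ below $\theta_1/2$, and the reduced surplus is at least $p+C$ up to $\theta_2$.

The point $x^*$ satisfies them. Call an inequality *valid* if $x^*$ satisfies it.

*Rounding a point.* Let $x$ satisfy the explicit constraints. Suppose for now that its exact groups meet the requirements of Definition 3, for some $\Gamma=O(\log C)$ with $\Gamma\ge\max\{\Gamma_0,4/\epsilon\}$.

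Process the levels $t\le\theta_2$ in decreasing order, splitting each into at most $D$ groups by Lemma 9. Let $e_t$ be the weight that we remove at level $t$, and set
$$\beta_t=\frac{C+\sum_{t'\ge\omega t}e_{t'}}{2Dw}.$$
Remove all groups of weight less than $2\beta_t$. Scale down each other group to an integer weight, removing between $\beta_t/2$ and $\beta_t$ from it. It keeps at least half of its weight, and so do the groups that precede it. By Lemma 9, the resulting family is $\Gamma$-ready.

Since $e_t\le2D\beta_t$, and $\beta_t$ grows as $t$ decreases, the new surplus at a level $k\le\theta_2$ is at least
$$p+C+\sum_{t\ge\omega k}e_t-\sum_{k\le t<\omega k}e_t\ \ge\ p+2Dw\beta_k-2Dw\beta_k\ =\ p.$$
The surplus at higher levels is unchanged.

Let $t_1>t_2>\cdots$ be the levels at which a group is kept. Then $\beta_{t_{i+w}}\ge(1+\frac1{4Dw})\beta_{t_i}$, and every class at level $t_i$ has weight at least $\beta_{t_i}\ge C/(2Dw)$. Including the exact groups, we get
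$$\sum_cN_c^{-1/8}=O(C^{-1/8}\log C),$$
however many levels there are.

Choose $C$ large and then $\delta'$ small, so that Theorem 8 succeeds with probability at least $1/2$. By repeating it, we obtain a violated value inequality or a family. The family is a substitute: the $P_k$ and all the required bounds are integers, so rounding $U_k$ up does no harm.

*Preparing the exact groups.* We use the ellipsoid method in the following form [12]. If every queried point is answered by a violated inequality of bounded encoding length, then after polynomially many queries the inequalities given are infeasible.

We define a recursive procedure $\mathrm{Search}(x^1,\dots,x^l)$, whose arguments satisfy the explicit constraints. It either finds a substitute, which ends the whole search, or returns a valid inequality violated by one of its arguments.

Put $z_c=\sum_iz_c(x^i)$. For each exact group $c$ in turn, of level $t$, run the ellipsoid method and answer a query $x$ as follows.

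1. If $x$ violates an explicit constraint, give that constraint.
2. Otherwise, if $F_t(z_c+z_c(x))<F_t(z_c)+\epsilon$, give the following inequality in the variable $x'$:
$$z_c(x')\cdot\nabla F_t(z_c+z_c(x))\ge3\epsilon/2.\tag{8}$$
3. Otherwise call $\mathrm{Search}(x^1,\dots,x^l,x)$. If $x$ violates the returned inequality, give it to the ellipsoid method. If not, return it to the caller.

By Proposition 2(1), the point $x$ violates (8). By the same proposition, (8) is valid if $F_t(z_c+z_c(x^*))\ge F_t(z_c)+3\epsilon$. So if all the runs end in infeasibility, this last inequality fails for every $c$. By (7) and submodularity, every template of group $c$ in $x^*$ then has
$$\mathbb Ef_t(\mathrm{core}(A)\cup R(z_c))\ge1-6\epsilon.$$

If some $x^i$ gives positive weight to a template of group $c$ for which this expectation is below $1-7\epsilon$, return the valid inequality $x_A\le0$. Otherwise the exact groups of the average of $x^1,\dots,x^l$ satisfy Definition 3, with the vectors $z_c$ and any $\Gamma\ge2l/\epsilon$. Round this average as above. A value inequality that it violates is also violated by some $x^i$.

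Each recursive call raises $\sum_cF_t(z_c)$ by at least $\epsilon$. So the depth $l$ is $O(\log C)$. This justifies our choice of $\Gamma$ and makes the running time polynomial.

Finally, run an outer ellipsoid method that uses only the explicit constraints and $\mathrm{Search}(x)$. All its inequalities are valid, so it cannot end in infeasibility. It must therefore find a substitute. □

**Lemma 12** *From the list of Lemma 11 we can find, in randomized polynomial time, a family of adequate sets with nonnegative surplus on $\mathcal L$.*

*Proof* We first show that *any* substitute $\mathcal S$ for $\mathcal B_\theta$ extends to a substitute for $\mathcal B_{\theta'}$, where $\theta'$ is the top level of the next cluster. If $\theta=0$, then $\mathcal S$ is empty and we add the cluster itself.

Otherwise let $X$ and $Y$ be the goods used by $\mathcal S$ and by $\mathcal B_\theta$. Let $k_0$ be the smallest level that is at least $\theta/2$. The bounds on $U_k$ give an injection
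$$\pi:(X\setminus Y)\cap G_{k_0}\to Y\setminus X$$
that maps each good to the same or a higher bucket.

Let $\{a,b\}$ be a pair of the cluster, with level $t>\theta/\alpha$ and $f(a)\ge f(b)$. Then $a\in G_\theta$, so $a\notin X$. Also $b\in G_{k_0}$. If $b\in X$, replace it by $\pi(b)$. By part 2 of Lemma 10, the pair still has value at least $\alpha t$. The resulting pairs are proper, disjoint from each other, and disjoint from $X$. Add them to $\mathcal S$.

For $k\ge k_0$, the map $\pi$ sends the goods of $G_k$ that are used by the new family, but not by $\mathcal B_{\theta'}$, to goods of $Y\cap G_k$ that the new family does not use. So $U_k\le U_k(\mathcal B_{\theta'})$, and clearly $P_k\ge P_k(\mathcal B_{\theta'})$. For $k<k_0$, each new pair lowers the surplus by at most 1, leaving at least $p_{\theta'}$. The new family is therefore a substitute for $\mathcal B_{\theta'}$.

We now use dynamic programming. The *profile* of a family at $\theta$ consists of the numbers $P_k,U_k$ for $\theta/2\le k\le\theta$, together with the minimum surplus on $\mathcal L$ below $\theta/2$. There are polynomially many profiles. For a family of adequate proper sets of levels at most $\theta$, the profile determines whether it is a substitute. For every $\theta\in\mathcal L\cup\{0\}$ and every profile we store at most one such family, starting with the given list and the empty family.

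Process $\theta$ in increasing order. For each stored family and each $\theta'>\theta$, form a multigraph on the unused goods of value at least $\theta'/6$. For each level $t\in(\theta'/2,\theta']$, join two goods outside $G_t$ if their joint value is at least $\alpha t$. Color the edge by $t$ and the buckets of its ends. There are $O(1)$ colors.

For every vector of color counts, look for a matching with exactly these counts. Encoding the counts by polynomially bounded weights, and adding dummy vertices, makes this an exact weight perfect matching problem. That problem is solvable in randomized polynomial time [17]. Store the extended family at $\theta'$ if its profile is new.

The profile of an extension depends only on the old family and the color counts, and the pairs constructed above lie in the multigraph. By induction, the table contains a substitute for all of $\mathcal B$. Its surplus is nonnegative on $\mathcal L$, and we output any stored family with this property. □

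All parameters were chosen in terms of $\epsilon$ alone, and the final allocation can be checked by value queries. Combining Lemmas 1, 11 and 12, and rescaling $\epsilon$, we obtain:

**Theorem 13** *For every fixed $\epsilon>0$ there is a randomized polynomial time algorithm with the following guarantee. It is given value queries to a monotone submodular function $f$ with $f(\emptyset)=0$, and targets $d_1,\dots,d_n$. If some allocation has $f(S_i)\ge d_i$ for all $i$, then, except with exponentially small probability, the algorithm finds an allocation with*
$$f(S_i)\ge(1-1/e-\epsilon)\,d_i\qquad\text{for all }i.$$

No larger constant is possible unless $\mathbf{NP}=\mathbf{RP}$. In the YES instances of [13, Lemmas 13 and 14], every player can obtain the full utility. In the NO instances, the average utility, and hence the minimum, is at most a fraction $1-1/e+\epsilon$ of it.

**Corollary 14** *For a common monotone submodular function $f$, arbitrary weights $w_i>0$ and fixed $\epsilon>0$, the maximum of $\min_if(S_i)/w_i$ over all allocations can be approximated within $1-1/e-\epsilon$ in randomized polynomial time.*

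*Proof* A positive optimum lies between $f(j)/w_i$ and $mf(j)/w_i$ for some $i$ and $j$. Apply Theorem 13 to the targets $\lambda w_1,\dots,\lambda w_n$, with $\lambda$ ranging over a geometric grid in these intervals. □

In particular, the weighted maximin share [11] of a player with a monotone submodular utility function can be computed within this factor.

## 5 Conclusion and Open Problems

For players with a common monotone submodular utility function, we have shown that $1-1/e$ is the approximation threshold for meeting an arbitrary feasible vector of targets. Our algorithm is randomized and its running time has a very large exponent, so a deterministic or practical algorithm would be valuable. The multiplication of spares relies on all players valuing goods alike, and we do not know whether the theorem extends to two utility functions with arbitrary targets. It is also open whether demand queries allow a better guarantee for every player.
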